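# Entropy Limits of Stable Hybrid Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A residual hybrid filterbank stabilizes the energy response of a random convolutional layer with a shortcut connection, which makes the weights less random. We determine how much randomness any stable initialization can retain. Consider a real filter with $T$ weights, applied without stride to signals of length at least $2T-1$. Suppose that it preserves the energy of every fixed filter up to a root-mean-square relative error $\varepsilon$. Let $\eta$ be the amplitude of white Gaussian noise with the same differential entropy as the weights. We prove that the largest possible $\eta$ is $\varepsilon$ for independent weights, $\varepsilon^{3/4}$ for jointly Gaussian weights, and $\varepsilon^{1/\sqrt2}$ for arbitrary weights. Each rate holds up to a factor $\log^C(1/\varepsilon)\,\varepsilon^{-C/T}$, with $C$ an absolute constant. The shortcut attains the first rate, and a random spectral factorization attains the last. The main step is a two-sided estimate for the volume of filters with a nearly flat power spectrum.**

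***Index Terms*—convolutional neural networks, differential entropy, filterbank analysis, flat polynomials, spectral factorization.**

## I. Introduction

A hybrid filterbank convolves fixed filters $\psi_j\in\mathbb C^N$ with learnable filters $w_j\in\mathbb R^T$ [1]. When $w_j$ is random, the energy $\|w_j*\psi_j\|_2^2$ fluctuates, especially if $\psi_j$ is strongly autocorrelated [2]. Lostanlen *et al.* [3] reduce these fluctuations with the residual initialization $w_j\sim\mathcal N(\mu\delta,\sigma^2\mathbf I)$, where $\delta$ is the unit impulse.

The choice $w_j=\delta$ would remove the fluctuations altogether, along with all randomness. To ask how far the residual construction can be improved, we must therefore measure both.

**Definition I.1.** The *fluctuation* of a random filter $w\in\mathbb R^T$ is

$$F(w)=\sup_{\psi\in\mathbb C^N\setminus\{0\}}\mathbb E\left[\left(\frac{\|w*\psi\|_2^2}{\|\psi\|_2^2}-1\right)^2\right]^{1/2},\tag{1}$$

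where convolution is circular and has no stride.

**Definition I.2.** The *noise level* of $w$ is

$$\eta(w)=\sqrt{T/(2\pi e)}\;e^{h(w)/T},\tag{2}$$

where $h$ is differential entropy. We set $\eta(w)=0$ if $w$ has no density.

If $w$ preserves energy on average, $F(w)$ is the worst-case relative standard deviation of energy. A residual filter does so when $\mu^2+\sigma^2T=1$. Its noise level is $\eta=\sigma\sqrt T$, and the upper bound of [3, Theorem II.4], attained by a constant $\psi$, reads

$$F(w)^2=2(1-\mu^4)=4\eta^2-2\eta^4.\tag{3}$$

Thus the fluctuation of a residual filter is of order $\eta$. In this article, we show that it can be lowered to $\eta^{\sqrt2}$, and no further. The following rates are optimal up to the factor stated in the abstract.

| Weights | Largest $\eta$ with $F\le\varepsilon$ | Attained by |
|---|---|---|
| Independent | $\varepsilon$ | residual filter of [3] |
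| Jointly Gaussian | $\varepsilon^{3/4}$ | centered shortcut with antisymmetric noise |
| Arbitrary | $\varepsilon^{1/\sqrt2}$ | random spectral factorization |

Previous analyses of random filterbanks [2]–[4] treat prescribed distributions of independent weights. Our problem is also related to flat polynomials. That literature establishes their existence under constraints on the coefficients [5], [6], and describes the extremes of typical random polynomials [7]. We need instead the *volume* of flat polynomials. Such volumes are known when a fixed number of autocorrelations is prescribed [8], but we are not aware of a sharp exponent when all of them are small.

Section II treats independent and Gaussian weights. Section III constructs the optimal initialization and states the volume estimate. Section IV derives the entropy limit and a tail estimate for condition numbers. Section V concludes, and Section VI contains the proofs.

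Throughout, we assume $T\ge3$, $N\ge2T-1$, and $0<\varepsilon\le1/16$. We write $n=T-1$ and $L=\log(1/\varepsilon)$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which may change between occurrences.

## II. Independent and Gaussian weights

**Definition II.1.** Given $w\in\mathbb R^T$, extended by zeros, let $W(z)=\sum_tw[t]z^t$ and $r_k=\sum_tw[t]w[t+k]$. The *ripple* of $w$ is

$$f_w(\theta)=W(e^{i\theta})W(e^{-i\theta})-1=r_0-1+2\sum_{k=1}^nr_k\cos k\theta.\tag{4}$$

For real $\theta$, it equals $|W(e^{i\theta})|^2-1$. The norms $\|f_w\|_p$ refer to the uniform probability measure on $[0,2\pi]$.

**Proposition II.2.** If $w$ has independent entries and $F(w)\le\varepsilon$, then $\eta(w)\le2\varepsilon^{1-70/T}$.

*Note.* By (3), a residual filter achieves $\eta=\varepsilon/2$. For long filters, no other choice of means, variances, or marginal distributions improves its exponent.

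**Proposition II.3.** If $w$ is jointly Gaussian and $F(w)\le\varepsilon$, then $\eta(w)\le C\varepsilon^{3/4-1/(2T)}$. Conversely, let $m=\lfloor n/2\rfloor$, let $\delta_t$ be the impulse at $t$, and set

$$w=\delta_m+\frac{\gamma}{\sqrt T}\sum_{t=0}^n\xi_t\delta_t+\sqrt{\frac\gamma T}\sum_{k=1}^m\xi'_k(\delta_{m+k}-\delta_{m-k}),\tag{5}$$

with $\xi_t,\xi_k'$ i.i.d. standard Gaussian. For $\gamma=\varepsilon/C$ with $C$ large enough, $F(w)\le\varepsilon$ and $\eta(w)\ge\gamma^{3/4+1/(2T)}$.

*Note.* To first order, antisymmetric noise alters only the phase. The same principle underlies skew orthogonal convolutions [9].

## III. Volume of nearly flat filters

**Definition III.1.** Let $y=\sqrt2L/n$. Let $\mathcal K$ be the convex body of real cosine polynomials $f(\theta)=f_0+2\sum_{k=1}^nf_k\cos k\theta$ such that $|f|\le\varepsilon$ on $\mathbb R$ and $|f|\le1/2$ on the strip $|\operatorname{Im}\theta|\le y$. A *random spectral factor* is drawn as follows.

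1. Draw $(f_0,\dots,f_n)$ uniformly from $\mathcal K$.
2. Find the zeros $\zeta_1,\dots,\zeta_n$ of $1+f$ inside the unit disk, in the variable $z=e^{i\theta}$. Almost surely, they are distinct and nonzero.
3. Form a set $I$ of indices by tossing one fair coin for each real zero and one for each conjugate pair.
4. Return the coefficients of

$$W(z)=B\prod_{i\in I}(z-\zeta_i)\prod_{i\notin I}(1-\zeta_iz),\tag{6}$$

where $B>0$ and $B^2$ is the geometric mean of $1+f$ on $[0,2\pi]$.

**Theorem III.2.** *A random spectral factor $w$ is real, preserves the energy of every $\psi$ on average, and satisfies $\|f_w\|_\infty\le\varepsilon$ almost surely. Moreover,*

$$\log\frac1{\eta(w)}\le\frac L{\sqrt2}+C\left(\log L+\frac LT\right).\tag{7}$$

*Note.* If the fixed filterbank has frame bounds $A_1\le A_2$, then almost every hybrid filterbank initialized in this way has frame bounds $(1-\varepsilon)A_1$ and $(1+\varepsilon)A_2$.

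**Theorem III.3.** *Let $\mathcal F_p(\varepsilon)=\{w\in\mathbb R^T:\|f_w\|_p\le\varepsilon\}$. For $2\le p\le\infty$,*

$$\log\operatorname{vol}\mathcal F_p(\varepsilon)=-\frac T2\log T-\frac{TL}{\sqrt2}+O(T\log L+L).\tag{8}$$

*Note.* Treating the autocorrelations as independent, in the spirit of Golay's heuristic for binary sequences [10], would predict a factor $\varepsilon^T$. Testing flatness only on the $T$-point Fourier grid gives about $\varepsilon^{T/2}$. Informally, the true exponent balances two costs. Clearing the zeros from a strip of half-width $y$ costs $n^2y/4$ in log-volume, and flattening the spectrum then costs $L^2/(2y)$. The minimum of their sum is $nL/\sqrt2$.

## IV. Entropy limits and condition numbers

**Theorem IV.1.** *Let $\eta^\star$ be the supremum of $\eta(w)$ subject to $F(w)\le\varepsilon$, over a class of real random filters of length $T$. Then*

$$\log\frac1{\eta^\star}=\alpha L+O\left(\log L+\frac LT\right),\tag{9}$$

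*where $\alpha=1$ for independent entries, $\alpha=3/4$ for jointly Gaussian entries, and $\alpha=1/\sqrt2$ for all distributions.*

The distribution of the condition number of residual filters is left open in [3]. Theorem III.3 determines its lower-tail exponent for a single filter.

**Corollary IV.2.** *Let $w\sim\mathcal N(\mu\delta,\sigma^2\mathbf I)$ with $\sigma>0$, and let $\rho=\mu^2/(\sigma^2T)$. Let $\kappa(w)$ be the ratio of the largest to the smallest value of $|W(e^{2\pi ik/N})|^2$. Then*

$$\log\mathbb P[\kappa(w)\le1+\varepsilon]=-\frac{TL}{\sqrt2}+O(T\log L+L+\rho T).\tag{10}$$

*Note.* A shortcut of bounded relative strength $\rho$ does not change the leading exponent.

## V. Conclusion

For long filters, the residual initialization has the best exponent available to independent weights. Gaussian correlations improve it, and the optimum requires a non-Gaussian distribution.

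These results concern each channel separately, in the worst case over its fixed filter. Our constants are not optimized, so the three rates separate only for large $T$ and small $\varepsilon$. We leave open the size of the logarithmic correction and the effect of these initializations on training.

## VI. Lemmata and Proofs

We write $X\lesssim Y$ for $X\le e^{C(T\log L+L)}Y$. This notation absorbs the factors $C^T$, $L^{CT}$, and $\varepsilon^{-C}$. In particular, $T^{-T/2}$ and $n^{-n/2}$ are interchangeable.

The relative error in (1) is a convex combination of the values $f_w(2\pi k/N)$, and a pure tone $\psi$ isolates each value. Since $f_w^2$ has degree less than $N$, its mean on this grid is $\|f_w\|_2^2$. Hence

$$\mathbb E\|f_w\|_2^2\le F(w)^2\le\max_{\omega\in\mathbb R}\mathbb E[f_w(\omega)^2].\tag{11}$$

If $W(e^{i\omega})$, viewed in $\mathbb R^2$, is Gaussian with mean $u$ and covariance $\Gamma$, then

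$$\mathbb E[f_w(\omega)^2]=(|u|^2+\operatorname{Tr}\Gamma-1)^2+2\operatorname{Tr}(\Gamma^2)+4u^{\mathsf T}\Gamma u.\tag{12}$$

For a normalized residual filter, this is at most $2\eta^4+4\mu^2\eta^2$, with equality at $\omega=0$. This confirms (3).

*Proof of Proposition II.2.* Let $\sigma_t^2$ be the variance of $w[t]$. For $k\ge1$, $r_k$ is multilinear of degree two. Expanding it in the centered entries gives

$$\sum_t\sigma_t^2\,\mathbb E\big[(w[t+k]+w[t-k])^2\big]\le2\mathbb V[r_k].$$

Summing over $k$ and using (11), we obtain $\sum_t\sigma_t^2\beta_t\le\varepsilon^2$, where

$$\beta_t=\mathbb E\big[r_0+(w*w)[2t]-2w[t]^2\big].$$

We have $15/16\le\mathbb Er_0\le2$ and $\mathbb E\|w*w\|_2^2=\mathbb E\|1+f_w\|_2^2\le2$. Thus at most $50$ indices satisfy $|\mathbb E(w*w)[2t]|>1/5$, and at most $20$ satisfy $\mathbb E[w[t]^2]>1/10$. All other indices have $\beta_t\ge1/2$, so their variances sum to at most $2\varepsilon^2$.

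Multiply each exceptional variance by $\varepsilon^2$. The resulting $T$ numbers sum to at most $4\varepsilon^2$. By the arithmetic–geometric mean inequality (AM–GM), $\varepsilon^{140}\prod_t\sigma_t^2\le(4\varepsilon^2/T)^T$. Since the Gaussian maximizes entropy at given variance, $\eta^2\le T(\prod_t\sigma_t^2)^{1/T}$, and the claim follows. ∎

*Proof of Proposition II.3.* Let $e_j^2=\mathbb E[f_w(2\pi j/T)^2]$. Each residue modulo $T$ contains at most two frequencies of $f_w$, so $\sum_{j=0}^ne_j^2\le2T\varepsilon^2$.

Apply (12) at frequency $2\pi j/T$. It gives $\operatorname{Tr}\Gamma\le e_j$. If $e_j\le1/4$, then $|u|^2\ge1/2$, so the smaller eigenvalue of $\Gamma$ is at most $e_j^2/2$. Otherwise, $\det\Gamma\le e_j^2/4$. In both cases, $\det\Gamma\le e_j^3$.

Express the covariance $\Sigma$ of $w$ in the real orthonormal Fourier basis. Its determinant is at most the product of the determinants of its diagonal blocks. Hence

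$$\det\Sigma\le(2/T)^T\prod_{j=0}^ne_j^{p_j}\le(C/T)^T\varepsilon^{3T/2-1},$$

where $p_j=1$ for $j\in\{0,T/2\}$ and $p_j=3/2$ otherwise. The last step uses $\prod_j\max(1,e_j/\varepsilon)^2\le3^T$, by AM–GM. As $\eta^2=T(\det\Sigma)^{1/T}$, the upper bound follows.

For (5), write $e^{-im\omega}W(e^{i\omega})=1+\gamma X+i(\gamma Y+\sqrt\gamma Z)$. Here $X,Y,Z$ are centered real Gaussians of variance at most $2$. Thus

$$f_w(\omega)=2\gamma X+\gamma^2X^2+(\gamma Y+\sqrt\gamma Z)^2,$$

and $F(w)\le C\gamma$ by (11). The covariance has $m\ge T/2-1$ eigenvalues of size at least $\gamma/T$, and the others equal $\gamma^2/T$. This gives the bound on $\eta$. ∎

We now fix some algebraic notation. Let $\Delta(x)=\prod_{i<j}|x_i-x_j|$. A polynomial $Q$ of degree $n$, with leading coefficient $q$ and zeros $x_i$, has absolute discriminant

$$D(Q)=|q|^{2n-2}\Delta(x)^2=n^n|q|^{n-1}\prod_{Q'(c)=0}|Q(c)|,\tag{13}$$

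where multiplicities are counted.

Define the real polynomial $S(x)=\sum_{k=0}^ns_kx^k$ by $S(2\cos\theta)=1+f_w(\theta)$. The map $(r_k)\mapsto(s_k)$ is triangular with unit diagonal. The leading coefficient of $S$ is $a=w[0]w[n]$, and $s_{n-1}=r_{n-1}$. Let $\mathcal J(w)$ be the absolute Jacobian of $w\mapsto S$.

**Lemma VI.1.** *Suppose $a\ne0$. Let $b=w[n]$ and let $z_1,\dots,z_n$ be the zeros of $W$. Then*

$$\mathcal J=2|b|^{n+1}\prod_{i\le j}|1-z_iz_j|,\qquad \mathcal J^2D(W)=4|W(1)W(-1)|^2D(S).\tag{14}$$

*At most $2^{n+1}$ filters share the polynomial $S$.*

*Proof.* By continuity, we may assume that the zeros are distinct, and compute over $\mathbb C$. The zeros of $S$ are $x_i=z_i+1/z_i$, and $a=\pm b^2\prod_iz_i$. The maps $(b,z)\mapsto W$, $(a,x)\mapsto S$, and $(b,z)\mapsto(a,x)$ have absolute Jacobians

$$|b|^n\Delta(z),\qquad|a|^n\Delta(x),\qquad2|b|\prod_i|z_i-z_i^{-1}|.$$

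Substituting $|x_i-x_j|=|z_i-z_j||1-z_iz_j|/|z_iz_j|$ gives both identities. Finally, $S$ determines $W$ up to a sign and a choice within each pair $\{z_i,1/z_i\}$. ∎

*Proof of Theorem III.2.* The polynomial (6) is real and has ripple $f$. Since $\mathcal K=-\mathcal K$, we have $\mathbb Ef=0$. It remains to prove (7).

*Volume of $\mathcal K$.* Let $m_k=\min(\varepsilon,e^{-ky})$. Temporarily give the $f_k$ independent centered Gaussian laws with standard deviations $m_k/(16\sqrt T)$. On $\mathbb R$, $f$ has standard deviation at most $\varepsilon/8$. On $\mathbb R+iy$, its real and imaginary parts have standard deviations at most $1/8$.

Take $8n$ equispaced points per period on each line. Require $|f|\le\varepsilon/8$ on the first grid, and $|\operatorname{Re}f|,|\operatorname{Im}f|\le1/8$ on the second. Šidák's inequality [11] states that a centered Gaussian measure gives an intersection of symmetric slabs at least the product of their probabilities. Our conditions therefore hold with probability at least $2^{-24n}$.

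By Bernstein's inequality, the supremum on each line is at most twice the maximum on its grid. Conjugate symmetry and the maximum principle then give $f\in\mathcal K$. Dividing by the maximum of the Gaussian density,

$$\operatorname{vol}\mathcal K\ge C^{-T}T^{-T/2}\prod_{k=0}^nm_k\gtrsim T^{-T/2}\varepsilon^{3\sqrt2\,n/4},\tag{15}$$

because $\int_0^1\max(1,\sqrt2x)\,dx=3\sqrt2/4$.

*Jacobian.* Let $G(\zeta,\zeta')=\log(|1-\zeta\overline{\zeta'}|/|\zeta-\zeta'|)$. Applying (14) to (6), and using conjugate symmetry, yields

$$\mathcal J=2B^{n+1}\prod_{i\le j}|1-\zeta_i\zeta_j|\;\exp\Big(-\sum_{i\in I,\,j\notin I}G(\zeta_i,\zeta_j)\Big).\tag{16}$$

The factor before the exponential is at most $C^n$. Indeed, $B^2\le2$, $|1-\zeta_i^2|\le2$, and

$$\sum_{i,j}\log|1-\zeta_i\zeta_j|=-\sum_{k\ge1}\frac1k\Big|\sum_i\zeta_i^k\Big|^2\le0.$$

All zeros satisfy $|\zeta_i|<e^{-y}$. Put $y'=y(1-1/L)$. On the disk of radius $e^{-y}$, we have $|\zeta-\zeta'|\le e^{-y'}|1-e^{2y'}\zeta\overline{\zeta'}|$. Hence $G\ge y'+H$, where

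$$H(\zeta,\zeta')=\operatorname{Re}\sum_{k\ge1}\frac{e^{2ky'}-1}k(\zeta\overline{\zeta'})^k.$$

This kernel is positive semidefinite, and

$$|H|\le\log\frac{1-e^{-2y}}{1-e^{-2y/L}}\le\log L.$$

At most $2n$ ordered pairs $(i,j)$ share a coin. Every other pair appears in the sum in (16) with probability $1/4$. Given $f$, the expectation of that sum is therefore at least

$$\tfrac14\big((n^2-2n)y'-2n\log L\big)\ge\tfrac{\sqrt2}4nL-C(n\log L+L).$$

*Entropy.* By change of variables, $w$ has a density bounded by $\mathcal J(w)/\operatorname{vol}\mathcal K$. Consequently,

$$h(w)\ge\log\operatorname{vol}\mathcal K-\mathbb E\log\mathcal J\ge-\frac T2\log T-\frac{TL}{\sqrt2}-C(T\log L+L).\quad∎$$

For the converse, we first reduce to nondegenerate filters. Let $\mathcal G$ be the set of $w\in\mathcal F_2(8\varepsilon)$ such that

$$|a|\ge(\varepsilon/32)^2,\quad|W(1)W(-1)|\ge(\varepsilon/32)^2,\quad D(S)\ge n^n(\varepsilon/32)^{4n-4}.\tag{17}$$

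On $\mathcal G$, we have $\|w\|_2^2\le3/2$ and $|a|\le1$.

**Lemma VI.2.** $\operatorname{vol}\mathcal F_2(\varepsilon)\le2\operatorname{vol}\mathcal G$.

*Proof.* Let $u=2\delta_0+\delta_n$, $w\in\mathcal F_2(\varepsilon)$, and $0\le t\le\varepsilon$. Then

$$\|f_{w+tu}\|_2\le\varepsilon+6\varepsilon\|w\|_2+9\varepsilon^2\le8\varepsilon.$$

At $w+tu$, the three quantities in (17) are moduli of polynomials in $t$, of degrees $2$, $2$, and $4n-4$. By homogeneity, their leading coefficients have moduli equal to their values at $u$. These are at least $2$, $3$, and $n^n$. The last bound follows from (13), since $u$ has $S(2\cos\theta)=5+4\cos n\theta$, with critical values in $\{1,9\}$.

Pólya's inequality [12] states that $\{t\in\mathbb R:|P(t)|\le R^d\}$ has length at most $4R$ when $P$ is monic of degree $d$. Each condition in (17) thus fails on a set of length at most $\varepsilon/8$. Hence $w+tu\in\mathcal G$ for at least half of $[0,\varepsilon]$. Integration over $w$ proves the claim. ∎

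In the next three lemmata, $w\in\mathcal G$ and $f=f_w$. Let $A$ be the area of $\Omega=\{\theta:|f(\theta)|<1/L\}$ in the cylinder $\mathbb C/2\pi\mathbb Z$. Let $c_1,\dots,c_{n-1}$ be the critical points of $S$, and set

$$v_j=S(c_j),\qquad\tau(v)=\min\big(1,\max(|v-1|,\varepsilon)\big).$$

We show that a large $A$ forces a small discriminant, whereas a small $A$ forces many critical values close to $1$.

**Lemma VI.3.** *We have*

$$D(W)\lesssim n^n\exp\left(-\Big(1-\frac1L\Big)\frac{n^2A}{8\pi}\right).\tag{18}$$

*Proof.* We use the classical device of smearing point charges. Let $\nu$ be the sum of the uniform probability measures on the circles with centers $z_i$ and radii $|z_i|/(2n)$. Let $\lambda$ be the uniform probability measure on the unit circle, and set

$$U(z)=\int\log|z-\xi|\,d(\nu-n\lambda)(\xi).$$

The total charge is zero, so Green's identity gives

$$\frac1{2\pi}\int_{\mathbb C}|\nabla U|^2=-\iint\log|\xi-\xi'|\,d\nu\,d\nu+2n\int\log^+|\xi|\,d\nu.$$

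By subharmonicity, the double integral is at least $2\log\Delta(z)+\sum_i\log(|z_i|/(2n))$. By Jensen's formula, the last integral is at most $\log(\|w\|_2/|b|)+1/2$. Since $\prod_i|z_i|=|a|/b^2$,

$$\frac1{2\pi}\int_{\mathbb C}|\nabla U|^2\le-\log D(W)+n\log n+\log\frac1{|a|}+Cn.\tag{19}$$

On the cylinder, let $V(\theta)=U(e^{i\theta})+U(e^{-i\theta})$. Conformal invariance gives $\int|\nabla V|^2\le4\int|\nabla U|^2$. The small disks bounded by our circles have preimages of total area at most $C/n$. Outside these preimages,

$$V(\theta)=\log|1+f(\theta)|-n|\operatorname{Im}\theta|-2\log|b|.$$

Almost everywhere on the remaining part of $\Omega$, it follows that

$$|\nabla V|^2\ge n^2-4n|f'|\ge(1-1/L)n^2-4L|f'|^2.$$

The function $f$ takes each value $2n$ times on the cylinder, so $\int_\Omega|f'|^2=2\pi n/L^2$. Therefore $\int|\nabla V|^2\ge(1-1/L)n^2A-Cn$. Combine this with (17) and (19). ∎

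**Lemma VI.4.** *We have*

$$\prod_j\tau(v_j)\lesssim\varepsilon^{\sqrt2\,n}\exp\left(\Big(1-\frac1L\Big)\frac{n^2A}{8\pi}\right).\tag{20}$$

*Proof.* We apply the length–area method [13]. Let $k(s)$ count the indices with $|v_j-1|<e^{-s}$, so that

$$\int_0^Lk(s)\,ds=-\sum_j\log\tau(v_j).$$

Let $m(s)$ count the solutions of $|f(\omega)|=e^{-s}$ in $[0,\pi]$. Since $\|f'\|_2\le8n\varepsilon$, the one-dimensional coarea formula gives

$$\int_0^Lm(s)\,ds\le e^L\int_0^Lm(s)e^{-s}\,ds\le e^L\int_0^\pi|f'|\le8\pi n.$$

Fix $s\in(\log L,L)$, omitting the finitely many critical levels of $|f|$. Each component of $\{x:|S(x)-1|<e^{-s}\}$ is a bounded Jordan domain. By the Riemann–Hurwitz formula, the degree of $S$ on it is one more than the number of critical points it contains. At most $m(s)+1$ components meet $[-2,2]$. Their total degree thus satisfies

$$d(s)\le k(s)+m(s)+1.$$

Let $\Gamma_s$ be the preimage of their boundaries under the two-to-one map $\theta\mapsto2\cos\theta$. The argument principle and the coarea formula give, respectively,

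$$\int_{\Gamma_s}|f'/f|\,|d\theta|=4\pi d(s),\qquad A\ge\int_{\log L}^L\int_{\Gamma_s}|f/f'|\,|d\theta|\,ds.$$

If $\omega$ is real and $|f(\omega)|<e^{-s}$, both vertical half-lines starting at $\omega$ meet $\Gamma_s$. By Chebyshev's inequality, $\Gamma_s$ therefore has length at least $4\pi(1-64e^{2(s-L)})$.

Write $\beta=1-1/L$. By AM–GM,

$$\begin{aligned}\int_{\log L}^Ld(s)\,ds+\frac{\beta n^2A}{8\pi}&\ge\frac1{4\pi}\int_{\log L}^L\int_{\Gamma_s}\left(\Big|\frac{f'}f\Big|+\frac{\beta n^2}2\Big|\frac f{f'}\Big|\right)|d\theta|\,ds\\&\ge\sqrt{2\beta}\,n\,(L-\log L-32)\\&\ge\sqrt2\,nL-Cn\log L.\end{aligned}$$

The integral of $d(s)$ is at most $-\sum_j\log\tau(v_j)+8\pi n+L$, which proves (20). ∎

**Lemma VI.5.** *Define $g(2\cos\theta)=|\operatorname{Im}\theta|$. Then*

$$\sum_jg(c_j)\le CL,\qquad\sum_j\big|\log|v_j|\big|\le CnL.$$

*Proof.* By Jensen's formula, $g(x)$ is the mean of $\log|2\cos\omega-x|$ over $\omega$, and $\log|2\sin\omega|$ has mean zero. Averaging $\log|f'|$ yields

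$$\log(n|a|)+\sum_jg(c_j)\le\log\|f'\|_2\le\log(8n\varepsilon).$$

The first claim follows from (17).

Let $|\xi|=1$, and let $x_i=2\cos\theta_i$ be the zeros of $S-\xi$. The matrix with rows $(1,2\cos\theta_i,\dots,2\cos((n-1)\theta_i))$ has absolute determinant $\Delta(x)$. Hadamard's inequality gives

$$D(S-\xi)\le(4n)^n\big(|a|e^{\sum_ig(x_i)}\big)^{2n-2}\le C^nn^n.$$

Indeed, $|a|e^{\sum_ig(x_i)}$ is the geometric mean of $|1+f-\xi|$, which is at most $3$.

Apply (13), take logarithms, and average over $\xi$. This yields $\sum_j\log^+|v_j|\le CnL$. Equations (13) and (17), with $|a|\le1$, also give $\sum_j\log|v_j|\ge-CnL$. These two bounds imply the second claim. ∎

Call a real polynomial of degree $n$ *generic* if it has $n-1$ distinct critical values, and those in the closed upper half-plane have distinct real parts. The next lemma adapts the classical enumeration of polynomials by monodromy [14] to real coefficients.

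**Lemma VI.6.** *At most $32^nk!$ generic polynomials share the same two leading coefficients and the same set $\{v_1,\dots,v_k\}$ of critical values in the closed upper half-plane.*

*Proof.* Draw a vertical ray upward from each $v_j$, and downward from each nonreal $\overline{v_j}$. These rays are disjoint. For large $|v|$, index the solutions of $S(x)=v$ by the $n$th roots of $v/a$, to which they are asymptotic.

Exactly two lifts of each ray start at a critical point. Together they form a curve with both ends at infinity. For each upward ray, record the two directions of these ends, among the $n$ directions where $ax^n\in i\mathbb R_+$.

The $k$ curves are disjoint, so they induce a noncrossing pairing of $2k$ points on a large circle. There are at most $4^k$ such pairings and $k!$ labelings of the pairs. There are at most $2^{2k+n}$ ways to distribute the points, in cyclic order, among the directions. Hence there are at most $32^nk!$ records.

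By conjugation, a record also specifies the directions for the downward rays. Consider the loops that follow a large circle from a positive base point to a ray, follow the ray, encircle its endpoint, and return. They generate the fundamental group of the complement of the critical values. The record determines the transposition of sheets induced by each loop.

Two polynomials $S,\widetilde S$ with the same record therefore define isomorphic coverings, with matching indices at infinity. The isomorphism extends to an entire function $\varphi$ with $\widetilde S\circ\varphi=S$ and $\varphi(x)/x\to1$. Thus $\varphi$ is a translation. Comparing the coefficients of $x^{n-1}$ shows that it is the identity. ∎

*Proof of Theorem III.3.* The lower bound follows from Theorem III.2, since $h(w)\le\log\operatorname{vol}\mathcal F_\infty(\varepsilon)$ for a random spectral factor. By Lemma VI.2, it remains to bound $\operatorname{vol}\mathcal G$.

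Let $\mathcal S$ be the image of $\mathcal G$ under $w\mapsto S$. Multiplying (18) by (20) eliminates $A$. Together with (13), (14), and (17), this gives

$$\mathcal J(w)^{-2}\lesssim\frac{D(W)}{D(S)}\lesssim\frac{\varepsilon^{\sqrt2\,n}\,|a|^{1-n}}{\prod_j|v_j|\,\tau(v_j)}.\tag{21}$$

*Two coordinate systems.* Outside a null set, $S$ has simple critical points, of which $p$ are real and $2q$ are nonreal. Locally, consider the maps

$$S\mapsto(a,s_0,(c_j)),\qquad S\mapsto(a,s_{n-1},(v_j)).$$

Each conjugate pair is represented by the real and imaginary parts of one member. We have $S'=na\prod_j(x-c_j)$ and $\partial v_j/\partial s_k=c_j^k$. The absolute Jacobians of the two maps are therefore

$$J_1=\frac{2^{-q}(n-1)!}{(n|a|)^{n-1}\Delta(c)},\qquad J_2=2^{-q}\Delta(c).$$

Since $J_2\ne0$, almost every $S$ is generic. In the product, the Vandermonde factors cancel, so $J_1J_2\ge C^{-n}|a|^{1-n}$.

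Define the weights

$$\chi(c)=e^{-(2+n/L)g(c)},\qquad\phi(v)=\frac{e^{-|\log|v||/L}}{|v|\,\tau(v)}.$$

By Lemma VI.5, inserting their exponential factors in (21) costs only a factor absorbed by $\lesssim$. Hence

$$\mathcal J(w)^{-2}\lesssim\varepsilon^{\sqrt2\,n}\Big(J_1\prod_j\chi(c_j)\Big)\Big(J_2\prod_j\phi(v_j)\Big).\tag{22}$$

*Integration over critical points.* The substitution $c=2\cos\theta$ gives $\int_{\mathbb R}\chi\le C$ and $\int_{\mathbb C}\chi^2\le CL/n$. On $\mathcal S$, we have $|a|\le1$ and $|s_0|=|W(i)|^2\le2T$. These two coefficients and the unordered critical points determine $S$. Therefore

$$\int_{\mathcal S}J_1\prod_j\chi(c_j)\,dS\le CT\sum_{p+2q=n-1}\frac{C^p(CL/n)^q}{p!\,q!}\lesssim n^{-n},\tag{23}$$

where we used $1/k!\le e^nn^{-k}$.

*Integration over critical values.* Splitting at $|v-1|=1/2$ gives $\int_{\mathbb R}\phi\le CL$ and $\int_{\mathbb C}\phi^2\le CL$. On $\mathcal S$, we have $|s_{n-1}|\le2$. By Lemma VI.6,

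$$\int_{\mathcal S}J_2\prod_j\phi(v_j)\,dS\le C\sum_{p+2q=n-1}\frac{32^n(p+q)!}{p!\,q!}(CL)^{p+q}\lesssim1.\tag{24}$$

Finally, $\mathcal J$ does not vanish on $\mathcal G$, and each $S$ has at most $2^{n+1}$ preimages. Change of variables and the Cauchy–Schwarz inequality, with (22)–(24), yield

$$\operatorname{vol}\mathcal G=\int_{\mathcal S}\ \sum_{w\in\mathcal G,\ w\mapsto S}\frac1{\mathcal J(w)}\,dS\lesssim n^{-n/2}\varepsilon^{n/\sqrt2}.\quad∎$$

*Proof of Theorem IV.1.* The first two cases follow from (3) and Propositions II.2 and II.3. In the third, Theorem III.2 and (11) provide the lower bound on $\eta^\star$.

For the upper bound, observe that for every $k\ge0$,

$$\operatorname{vol}\mathcal F_2(e^k\varepsilon)\lesssim T^{-T/2}(e^k\varepsilon)^{T/\sqrt2}.\tag{25}$$

If $e^k\varepsilon\le1/16$, this follows from Theorem III.3. Otherwise, it holds because the set lies in the ball $\|w\|_2^2\le17e^k\varepsilon$.

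Suppose that $w$ has a density and $F(w)\le\varepsilon$. Let $Y$ be the least integer $k\ge0$ with $\|f_w\|_2\le e^k\varepsilon$. By (11), $\mathbb P[Y>k]\le e^{-2k}$. Hence the mean and the Shannon entropy of $Y$ are bounded by $C$. Conditioning on $Y$ and applying (25),

$$h(w)\le C+\mathbb E\log\operatorname{vol}\mathcal F_2(e^Y\varepsilon)\le-\frac T2\log T-\frac{TL}{\sqrt2}+C(T\log L+L).\quad∎$$

*Proof of Corollary IV.2.* The set $\mathcal C=\{\kappa\le1+\varepsilon\}$ is a cone, so we may take $\sigma^2=1/T$ and $\mu^2=\rho$. It contains $\mathcal F_\infty(\varepsilon/3)$, where the Gaussian density is at least $(T/2\pi)^{T/2}e^{-(2+\rho)T}$. Theorem III.3 gives the lower bound.

Conversely, $\|w-\mu\delta\|_2^2\ge\|w\|_2^2/2-\rho$. Thus $\mathbb P[\mathcal C]\le2^{T/2}e^{\rho T/2}\vartheta$, where $\vartheta$ is the fraction of the unit sphere in $\mathcal C$.

The shell $1\le\|w\|_2^2\le1+\varepsilon$ has volume at least $\varepsilon T^{-T/2}$. On its intersection with $\mathcal C$, we have $|f_w|\le3\varepsilon$ at all $N$ frequencies, and hence $\|f_w\|_2\le3\varepsilon$. Therefore $\vartheta\le\varepsilon^{-1}T^{T/2}\operatorname{vol}\mathcal F_2(3\varepsilon)$, and (25) gives the upper bound. ∎

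## References

[1] D. Haider, F. Perfler, V. Lostanlen, M. Ehler, and P. Balazs, "Hold me tight: Stable encoder-decoder design for speech enhancement," in *Proc. INTERSPEECH*, 2024.

[2] D. Haider, V. Lostanlen, M. Ehler, and P. Balazs, "Instabilities in convnets for raw audio," *IEEE Signal Processing Letters*, vol. 31, pp. 1084–1088, 2024.

[3] V. Lostanlen, X. Zhang, D. Haider, M. Lagrange, M. Ehler, and P. Balazs, "Residual hybrid filterbanks," in *Proc. IEEE Statistical Signal Processing Workshop*, 2025.

[4] D. Haider, V. Lostanlen, M. Ehler, N. Holighaus, and P. Balazs, "Aliasing in convnets: A frame-theoretic perspective," arXiv:2507.06152, 2025.

[5] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," *Bulletin of the London Mathematical Society*, vol. 12, pp. 321–342, 1980.

[6] OpenAI, "Ultraflat real Littlewood polynomials," preprint, github.com/openai/math, 2026.

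[7] O. Yakir and O. Zeitouni, "The minimum modulus of Gaussian trigonometric polynomials," arXiv:2006.08943, 2020.

[8] N. Merhav and N. Weinberger, "A toolbox for refined information-theoretic analyses with applications," arXiv:2406.00744, 2024.

[9] S. Singla and S. Feizi, "Skew orthogonal convolutions," in *Proc. International Conference on Machine Learning*, 2021.

[10] M. J. E. Golay, "The merit factor of long low autocorrelation binary sequences," *IEEE Transactions on Information Theory*, vol. 28, pp. 543–549, 1982.

[11] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.

[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995, ch. 5.

[13] L. V. Ahlfors, *Conformal Invariants: Topics in Geometric Function Theory*. McGraw-Hill, 1973.

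[14] S. K. Lando and A. K. Zvonkin, *Graphs on Surfaces and Their Applications*. Springer, 2004, chs. 1 and 5.
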